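\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=25mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\AIC}{\mathrm{AIC}}
\newcommand{\AICc}{\mathrm{AICc}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Asymptotic admissibility of the Akaike information criterion\\ in regular parametric models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Akaike information criterion (AIC) as an estimator of the realized Kullback--Leibler discrepancy in correctly specified regular models with i.i.d.\ observations. Mean squared errors are compared up to $o(1)$, locally uniformly, and superefficiency of Hodges type is disregarded. We show that AIC is asymptotically inadmissible unless the model is closed under tempering, $p\mapsto p^\beta/\int p^\beta$. For closed models we give an integral test based on the Fisher information at high temperature. Divergence everywhere implies asymptotic admissibility, and the converse holds under a mild growth condition. In zero-mean Gaussian models with a free scale, AIC is asymptotically admissible exactly when there are at most three parameters. For orthogonal variance components, we prove the same threshold for the corrected AIC at every sample size at which its mean squared error is finite.
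\end{abstract}

\section{Introduction}
We consider independent observations $Y_1,\dots,Y_n$ from a density $p_\theta>0$ with respect to a $\sigma$-finite measure $\nu$, where $\theta$ lies in an open set $\Theta\subset\R^k$. Write $l_\theta=\log p_\theta$ and $\ell_n(\theta)=\sum_i l_\theta(Y_i)$, and let $\hat\theta$ be the maximum likelihood estimate. The criterion of Akaike (1973) and the Kullback--Leibler discrepancy of the fitted model are
\[
\AIC=-2\ell_n(\hat\theta)+2k,\qquad d=-2n\int p_\theta\log p_{\hat\theta}\dd\nu .
\]
The penalty $2k$ makes $\AIC-d$ asymptotically unbiased for zero. Unbiasedness does not tell us whether another statistic is closer to the random quantity $d$.

Questions of this kind belong to loss estimation (Fourdrinier and Wells, 2012). Johnstone (1988) proved that the unbiased estimator of the quadratic loss of the usual estimator of a normal mean is admissible up to dimension four and inadmissible from dimension five. Boisbunon et al.\ (2014) related unbiased loss estimators to AIC. The closest work to ours is Matsuda (2024). He treated Gaussian linear regression with $p$ covariates and $q$ responses, and proved that the corrected AIC (AICc) is an inadmissible estimator of $d$ under a condition that becomes $p\ge 2q+3$ for large $n$. His proof rests on exact normal and Wishart identities. He proposed an asymptotic treatment of general models as an open problem.

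Here we take up that problem for general regular models. The answer depends on how the model behaves under tempering. We say that the model is \emph{closed under tempering} if for every $\theta$ there is a smooth curve $(\theta_\beta)_{\beta>0}$ in $\Theta$ with $\theta_1=\theta$ and $p_{\theta_\beta}\propto p_\theta^\beta$. In that case, take the inverse Fisher information of the tempered family, restrict it to the coordinates transverse to this curve, and integrate it over $0\le\log(1/\beta)\le s$. Call the result $A_\theta(s)$; the precise definition is \eqref{defA}. Under the regularity conditions and in the asymptotic sense of Section~\ref{sec:frame}, we prove the following.
\begin{itemize}
\item If the model is not closed under tempering, AIC is inadmissible (Theorem~\ref{th:open}).
\item If it is closed and
\begin{equation}\label{test}
\int_1^\infty\{\det A_\theta(s)\}^{-1/2}\dd s=\infty
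\end{equation}
for every $\theta$, AIC is admissible among all sequences of estimators (Theorem~\ref{th:adm}).
\item If it is closed and \eqref{test} fails at some $\theta$ for which $(\log\det A_\theta)'(s)$ has a finite limit, AIC is inadmissible (Theorem~\ref{th:conv}).
\end{itemize}
There is therefore no universal critical dimension. On a finite sample space, two parameters already force inadmissibility. In a log-normal model, AIC is admissible in every dimension. In zero-mean Gaussian models with a free scale, inadmissibility starts at four parameters. For orthogonal variance components we confirm this last threshold without asymptotics (Theorem~\ref{th:exact}).

The proofs reduce the comparison of risks to a parabolic inequality of the form $\partial_sf\ge\tr(a(s)\nabla^2f)+f^2$, in which time is the logarithm of the temperature. For constant $a$, this is the inequality behind the blow-up theorems of Fujita (1966) and Hayakawa (1973). Several of our tools have earlier sources. The use of differential inequalities for the bias is due to Hodges and Lehmann (1951), and the connection between admissibility and differential operators to Brown (1971, 1979). Ghosh and Sinha (1981) characterized second-order admissibility of bias-adjusted estimators of a scalar parameter. A threshold between three and four also occurs in estimating one coordinate of a location vector, as conjectured by Stein and studied by Portnoy (1975) and Berger (1976a,b). Theorem~\ref{th:exact} is a counterpart of that phenomenon in loss estimation.

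Section~\ref{sec:frame} fixes the framework and Section~\ref{sec:temp} derives a risk identity. Sections~\ref{sec:inadm} and~\ref{sec:adm} prove inadmissibility and admissibility. Section~\ref{sec:ex} treats particular models and Section~\ref{sec:concl} concludes. The appendices contain the likelihood expansions and a Liouville-type lemma.

\section{Asymptotic loss estimation framework}\label{sec:frame}

\subsection{General setting}
Let $J(\theta)$ be the Fisher information of one observation. Throughout, $K$ denotes a compact subset of $\Theta$, and we assume the following.
\begin{itemize}
\item[(A1)] The function $l_\theta(y)$ is smooth in $\theta$ and $J(\theta)$ is positive definite. For every $K$, every multi-index $\alpha\ge0$ and every $r\ge1$,
\[
\int\sup_{\theta\in K}p_\theta\,\Big(1+\sup_{\theta\in K}|\partial^\alpha l_\theta|\Big)^r\dd\nu<\infty .
\]
\item[(A2)] For every $K$ and all $\delta,r>0$,
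\[
\sup_{\theta\in K}\mathrm{P}_\theta\big(|\hat\theta-\theta|>\delta\ \text{ or }\ \nabla\ell_n(\hat\theta)\ne0\big)=O(n^{-r}),
\]
and $\sup_{\theta\in K}\E_\theta[(\AIC-d)^4]$ grows at most polynomially as $n\to\infty$.
\end{itemize}
Any $\Theta$-valued estimator satisfying (A2) may serve as $\hat\theta$. The moment bound can always be arranged. By (A1), it suffices to replace $\hat\theta$ by a fixed point whenever it does not exist or falls outside $K_n$, where the compact sets $K_n$ exhaust $\Theta$ slowly enough. Some such convention is needed, since otherwise $d$ is infinite with positive probability even in the Bernoulli model.

We use the notation
\[
S=n^{-1/2}\nabla\ell_n(\theta),\qquad Z=J^{-1}S,\qquad Q=S^\top J^{-1}S,\qquad D=d-\AIC .
\]
We write $R_n=O_*(b_n)$ if, uniformly over $\theta$ in each $K$, all moments of $R_n/b_n$ are bounded after removal of an event whose probability is $O(n^{-r})$ for every $r$. By H\"older's inequality, such an event can be ignored in the expectation of any variable whose second moment grows polynomially. This covers every expectation that we compute with the $O_*$ notation. The letters $c$ and $C$ without arguments denote positive constants that may change from line to line.

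\subsection{Asymptotic admissibility}
For a sequence of statistics $\lambda_n$, put
\[
\Delta_n(\theta)=\E_\theta[(\lambda_n-d)^2]-\E_\theta[(\AIC-d)^2].
\]
The penalty in AIC is of order one, so we compare risks at that order. We call $\lambda_n$ \emph{asymptotically no worse} than AIC if
\begin{equation}\label{noworse}
\limsup_{n\to\infty}\ \sup_{\theta\in K}\Delta_n(\theta)\le0
\end{equation}
for every $K$.

Let $H(\theta)=-\E_\theta[l_\theta]$ be the entropy, and define
\[
V(\theta)=-J^{-1}\nabla H=J^{-1}\E_\theta[l_\theta\nabla l_\theta].
\]
Let $\varphi_t$ be the flow of this vector field. An \emph{arc} is a set $\{\varphi_t(\theta):0\le t\le\tau\}$ with $\tau>0$. It is a single point if $V(\theta)=0$. We say that $\lambda_n$ \emph{asymptotically dominates} AIC if it is asymptotically no worse and
\[
\limsup_{n\to\infty}\ \sup_{\theta\in\gamma}\Delta_n(\theta)<0\quad\text{for some arc }\gamma .
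\]
If no such sequence exists, AIC is \emph{asymptotically admissible}.

The arc in this definition excludes superefficiency of Hodges type. To first order $d$ equals $2nH(\theta)$, and an estimator can be made superefficient on one level set of $H$. Section~\ref{sec:risk} gives an example. A nonconstant arc crosses the level sets, so a gain of that kind does not count.

The following lemma lets us work on one compact set at a time.

\begin{lemma}\label{lem:diag}
Fix an arc $\gamma$ and $\eta>0$. Suppose that for each $K\supset\gamma$ some sequence satisfies \eqref{noworse} on $K$ and has $\limsup_n\sup_\gamma\Delta_n\le-\eta$. Then AIC is asymptotically inadmissible.
\end{lemma}
\begin{proof}
Take compact sets $\gamma\subset K_1\subset K_2\subset\cdots$ whose interiors cover $\Theta$. Choose $n_1<n_2<\cdots$ so that the $j$-th sequence has $\sup_{K_j}\Delta_n\le1/j$ and $\sup_\gamma\Delta_n\le-\eta/2$ for $n\ge n_j$. Use the $j$-th sequence when $n_j\le n<n_{j+1}$.
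\end{proof}

\section{Tempering and the risk of an information criterion}\label{sec:temp}

\subsection{Tempering}
The residual of $l_\theta$ after projection on the constants and the scores, and its variance, are
\[
e_\theta=l_\theta+H(\theta)-V(\theta)^\top\nabla l_\theta,\qquad v(\theta)=\E_\theta[e_\theta^2].
\]

\begin{lemma}\label{lem:temp}
The model is closed under tempering if and only if $v\equiv0$ and $\varphi_t(\theta)$ is defined for all $t\in\R$ and $\theta\in\Theta$. In that case $\theta_\beta=\varphi_{\log\beta}(\theta)$.
\end{lemma}
\begin{proof}
By continuity in the parameter, the identities below hold outside a single $\nu$-null set. If $v\equiv0$, then $\frac{\mathrm d}{\mathrm dt}l_{\varphi_t(\theta)}=l_{\varphi_t(\theta)}+H(\varphi_t(\theta))$. Hence
\begin{equation}\label{power}
l_{\varphi_t(\theta)}(y)=e^tl_\theta(y)+c(t,\theta),
\end{equation}
which gives the required curve. Conversely, let $\theta(t)=\theta_{e^t}$. Differentiating $l_{\theta(t)}=e^tl_\theta+c(t)$ shows that $\theta'(t)^\top\nabla l_{\theta(t)}-l_{\theta(t)}$ does not depend on $y$. Thus $e_{\theta(t)}=0$ and $\theta'(t)=V(\theta(t))$ for all $t\in\R$.
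\end{proof}

Let $B_\theta$ be a matrix whose columns form an orthonormal basis of $V(\theta)^\perp$, and let $m$ be the number of columns. Thus $m=k-1$ unless $V(\theta)=0$. Suppose that the model is closed under tempering. By \eqref{power}, the tempered family $\theta\mapsto p_{\theta_\beta}$ has Fisher information
\[
J_\beta(\theta)=\beta^2\,\mathrm{Cov}_{\theta_\beta}[\nabla l_\theta(Y)].
\]
We define
\begin{equation}\label{defA}
a_\theta(s)=B_\theta^\top J_{e^{-s}}(\theta)^{-1}B_\theta,\qquad A_\theta(s)=\int_0^sa_\theta(r)\dd r .
\end{equation}
When $m=0$, determinants are taken to be one. If $V(\theta)=0$, then $p_\theta$ is constant and $J_\beta(\theta)=\beta^2J(\theta)$, so \eqref{test} fails.

For any model and any $\theta_0$ with $V(\theta_0)\ne0$, we introduce \emph{flow coordinates} by
\[
\Phi(s,\xi)=\varphi_{-s}(\theta_0+B_{\theta_0}\xi).
\]
The Jacobian of $\Phi$ at $(s,0)$ is the Jacobian of $\varphi_{-s}$ multiplied by the nonsingular matrix $(-V(\theta_0),B_{\theta_0})$. The map $\Phi(\cdot,0)$ is injective, because $H$ increases along it at the rate $V^\top JV>0$. Hence $\Phi$ is a chart near every compact segment of the $s$-axis on which it is defined. In this chart $V=-\partial_s$. The last $m$ rows of $(-V(\theta_0),B_{\theta_0})^{-1}$ form $B_{\theta_0}^\top$. For a closed model, the $\xi\xi$ block of the inverse Fisher information at $(s,0)$ is therefore $a_{\theta_0}(s)$.

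\subsection{A risk identity}\label{sec:risk}

\begin{lemma}\label{lem:risk}
Suppose that $v\equiv0$. Write $\lambda_n=\AIC-4u_n$, $f_n(\theta)=\E_\theta[u_n]$ and $w_n(\theta)=\E_\theta[u_n^2]$. On any open set where $w_n$ is bounded, $f_n$ is smooth and
\begin{align}
\Delta_n/16&=w_n+V^\top\nabla f_n+\E_\theta[u_n(Q-k+r_n)]\label{risk1}\\
&=w_n+V^\top\nabla f_n+n^{-1}\tr(J^{-1}\nabla^2f_n)+O(n^{-1/2})\,w_n^{1/2}.\label{risk2}
\end{align}
Here $\nabla f_n=\sqrt n\,\E_\theta[u_nS]$ and $\E_\theta[r_n^2]=O(n^{-1})$. The bounds are locally uniform and do not depend on $u_n$. Both formulas hold in every smooth chart.
\end{lemma}
\begin{proof}
Let $L=e^{\ell_n}$. By (A1) and the Cauchy--Schwarz inequality, $\int|u_n\,\partial^\alpha L|\dd\nu^n$ is locally bounded for every $\alpha$. Fubini's theorem along line segments then shows that $f_n$ is smooth, with $\partial^\alpha f_n=\E_\theta[u_n\,\partial^\alpha L/L]$.

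Since $v\equiv0$, we have $\ell_n(\theta)+nH(\theta)=\sqrt n\,V^\top S$. Lemma~\ref{lem:exp} and (A2) give
\[
D=2(\sqrt n\,V^\top S+Q-k+r_n),\qquad \E_\theta[r_n^2]=O(n^{-1}).
\]
Substituting this in $\Delta_n=\E_\theta[16u_n^2+8u_nD]$ proves \eqref{risk1}. The quantities $Q$ and $V^\top S$ do not depend on the chart. In any chart,
\[
n^{-1}\tr(J^{-1}\nabla^2L)/L=Q+n^{-1}\tr(J^{-1}\nabla^2\ell_n),
\]
and this differs from $Q-k$ by $O(n^{-1/2})$ in $L^2$. This proves \eqref{risk2}.
\end{proof}

As an illustration, take $u_n=-n^{-1/2}\arctan(\sqrt n\{H_0-H(\hat\theta)\})$ for a constant $H_0$. By \eqref{risk1} and Lemma~\ref{lem:exp}, locally uniformly,
\[
\Delta_n/16=-\E\big[T\arctan(\sqrt n\{H_0-H(\theta)\}+T)\big]+o(1),\qquad T\sim\mathrm N(0,V^\top JV).
\]
This correction vanishes as $n\to\infty$. Nevertheless it satisfies \eqref{noworse} and gains wherever $H=H_0$ and $V\neq0$. It is available even for a single normal variance, where AICc is exactly admissible by Theorem~\ref{th:exact}. This is the effect that our definition excludes.

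\section{Inadmissibility of AIC}\label{sec:inadm}
In this section, $h(t)=e^{-1/t}$ for $t>0$ and $h(t)=0$ for $t\le0$.

\subsection{Models that are not closed under tempering}

\begin{theorem}\label{th:open}
Assume (A1) and (A2). If the model is not closed under tempering, then AIC is asymptotically inadmissible. If $v\not\equiv0$, the gain can be made of order $n$ on an open set.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:temp} there are two cases.

\emph{Case 1: $v(\theta_0)>0$ for some $\theta_0$.} We use the familiar fact that $H(\hat\theta)$ is an efficient estimator of the entropy. Let $\chi:\Theta\to[0,1]$ be smooth, equal to one near $\theta_0$, and compactly supported in $\{v>0\}$. Put
\[
W=\ell_n(\hat\theta)+nH(\hat\theta),\qquad\lambda_n=\AIC+2\chi(\hat\theta)^4W .
\]
Lemma~\ref{lem:exp} gives
\[
W=\sum_ie_\theta(Y_i)+O_*(1),\qquad D=2\sum_ie_\theta(Y_i)+2\sqrt n\,V^\top S+O_*(1).
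\]
Let $T=W(W-D)/n$, set to zero on the exceptional event of these expansions. Then $T$ has bounded moments. Since $e_\theta$ is orthogonal to the score, $\E_\theta[T]=-v(\theta)+O(n^{-1/2})$. Using $\chi^8\le\chi^4$, we obtain
\[
\Delta_n=4\E_\theta[\chi(\hat\theta)^8W^2-\chi(\hat\theta)^4WD]\le4n\E_\theta[\chi(\hat\theta)^4T]+O(n^{-1}).
\]
For every $\epsilon>0$ we have $|\chi(\hat\theta)^4-\chi(\theta)^4|\le\epsilon\chi(\theta)^4+C_\epsilon|\hat\theta-\theta|^4$. Also, $v$ is bounded away from zero on the support of $\chi$. Taking $\epsilon$ small, we get, uniformly on $K$ for large $n$,
\begin{equation}\label{first}
\Delta_n(\theta)\le-2n\chi(\theta)^4v(\theta)+O(n^{-1}).
\end{equation}
This proves both assertions in Case 1.

\emph{Case 2: $v\equiv0$ and some integral curve is not defined for all time.} Use flow coordinates based at a point of this curve. There are $\sigma\in\{-1,1\}$ and $\tau\in(0,\infty)$ such that $\Phi(s,0)$ leaves every compact set permanently as $\sigma s\uparrow\tau$. Put $\epsilon=1/(2\tau^2)$ and $g(s)=\sigma\epsilon h(\sigma s)$. Since $h'\ge h^2/\tau^2$ on $(-\infty,\tau)$,
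\[
-g'(s)+g(s)^2\le-\epsilon h'(\sigma s)/2 .
\]
Given $K$, choose $\tau'\in(\tau/2,\tau)$ with $\Phi(s,0)\notin K$ for $\tau'\le\sigma s<\tau$. Set
\[
U=g(s)\,\kappa(\sigma s)\,\chi(\xi),
\]
where $\kappa$ and $\chi$ are smooth cutoffs with values in $[0,1]$. We take $\kappa=1$ on $(-\infty,\tau']$, $\kappa=0$ near $\tau$, and $\chi(0)=1$. If the support of $\chi$ is small enough, then $U$ extends by zero to a smooth compactly supported function on $\Theta$, and the part of its support with $\sigma s\ge\tau'$ misses $K$. Hence, at points of $K$ in the support,
\[
U^2+V^\top\nabla U\le-\epsilon\chi(\xi)h'(\sigma s)/2 .
\]
Take $u_n=U(\hat\theta)=U(\theta)+n^{-1/2}Z^\top\nabla U+O_*(n^{-1})$. We have $\E_\theta[ZS^\top]=I_k$ and $\E_\theta[Q]=k$, so \eqref{risk1} gives $\Delta_n/16\to U^2+V^\top\nabla U$ uniformly on $K$. Lemma~\ref{lem:diag} applies with the arc $\{\tau/4\le\sigma s\le\tau/2,\ \xi=0\}$.
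\end{proof}

The Poisson model and the Cauchy location-scale model fall under Case 1. The Student family with unknown location, scale and degrees of freedom falls under Case 2, because $p_\theta^\beta$ stops being integrable at a positive value of $\beta$.

\subsection{Models that are closed under tempering}
We use the following growth condition at a point $\theta$.
\begin{itemize}
\item[(G)] The derivative $(\log\det A_\theta)'(s)$ has a finite limit as $s\to\infty$.
\end{itemize}

\begin{theorem}\label{th:conv}
Assume (A1) and (A2), and let the model be closed under tempering. If there is a point $\theta_0$ at which (G) holds and \eqref{test} fails, then AIC is asymptotically inadmissible.
\end{theorem}
\begin{proof}
\emph{Case 1: $V$ vanishes somewhere.} After an affine change of parameter, $V(0)=0$ and $J(0)=I_k$. Differentiate the identity $e_\theta=0$ at $\theta=0$. Since $\nabla H(0)=0$ and the scores are linearly independent, the Jacobian of $V$ at $0$ is $I_k$.

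Take $u_n=F(\sqrt n\,\hat\theta)$ with $F(z)=(k/4)e^{-|z|^2/2}$, and write $x=\sqrt n\,\theta$. On $K$ we have $w_n^{1/2}\le C(1+|x|)^{-2}$ and $\sqrt n\,|V|\le C|x|$. Hence $|\Delta_n|\le C(1+|x|)^{-1}$ by \eqref{risk1}. Let $N\sim\mathrm N(0,I_k)$ and
\[
f(x)=\E[F(x+N)]=(k/4)2^{-k/2}e^{-|x|^2/4}.
\]
Uniformly for bounded $x$, formula \eqref{risk1}, the central limit theorem and Gaussian integration by parts give
\[
\Delta_n/16\to\E[F(x+N)^2]+x^\top\nabla f+\tr\nabla^2f\le\Big(\frac k4-\frac{|x|^2}4-\frac k2\Big)f(x)<0 .
\]
Thus AIC is asymptotically dominated, with a gain on the arc $\{0\}$.

\emph{Case 2: $V$ has no zero.} Use flow coordinates based at $\theta_0$, and drop the subscript from $a$ and $A$. The curve $\Phi(s,0)$ leaves every compact set permanently as $s\to\infty$. Indeed, if it had an accumulation point $\theta_*\in\Theta$, monotonicity of $H$ along the curve would give $H(\varphi_{-1}(\theta_*))=H(\theta_*)$, which contradicts $V(\theta_*)\ne0$.

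Let $\rho\ge0$ be the limit of $(\log\det A)'=\tr(A^{-1}a)$, and put $b=4\rho+2$. Then $2a(s)\preceq bA(s)$ for large $s$. We can therefore choose $c_0>0$ such that
\[
C(s):=c_0I_m+bA(s)\succeq2a(s)\qquad(s\ge0).
\]
Put $g(s)=\{\det C(s)\}^{-1/b}$ and $G=\int_0^\infty g$. If $\rho=0$, then $G$ is finite because \eqref{test} fails. If $\rho>0$, it is finite because $\det A$ grows exponentially. For $s\ge0$ define
\[
M(s)=\epsilon g(s)\int_0^sg(r)h(r)\dd r,\qquad\epsilon=2^{-m/2-1}G^{-2},
\]
\[
F(s,z)=M(s)\Big\{\frac{\det C(s)}{\det(C(s)-a(s))}\Big\}^{1/2}\exp\Big\{-\frac12z^\top(C(s)-a(s))^{-1}z\Big\},
\]
and let $F=0$ for $s<0$. Then $F$ is smooth and $0\le F\le2^{m/2}M$. For $N_s\sim\mathrm N(0,a(s))$ and $s\ge0$,
\[
f(s,x):=\E[F(s,x+N_s)]=M(s)\,\mathcal E(s,x),\qquad\mathcal E=\exp\{-x^\top C(s)^{-1}x/2\}.
\]

Consider
\begin{equation}\label{Gamma}
\Gamma(s,x)=\E[F(s,x+N_s)^2]-\partial_sf+\tr(a\nabla_x^2f).
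\end{equation}
It vanishes for $s\le0$. For $s>0$, direct differentiation gives
\[
-\partial_sf+\tr(a\nabla_x^2f)=-\mathcal E\Big\{M'+M\tr(C(s)^{-1}a)+\Big(\frac b2-1\Big)M\,x^\top C(s)^{-1}a\,C(s)^{-1}x\Big\}.
\]
Since $g'=-g\tr(C(s)^{-1}a)$, the first two terms in braces add up to $\epsilon g^2h$. The third is nonnegative. Moreover, $M\le\epsilon Ggh$ because $h$ is nondecreasing. As $h\le1$,
\[
\E[F(s,x+N_s)^2]\le2^{m/2}M^2\mathcal E\le\epsilon g^2h\,\mathcal E/2 .
\]
Therefore
\begin{equation}\label{super}
\Gamma\le-\epsilon g^2h\,\mathcal E/2\qquad(s>0).
\end{equation}

Given $K$, choose $s_1>2$ with $\Phi(s,0)\notin K$ for $s\ge s_1$. Let $\kappa$ be smooth, equal to one on $(-\infty,s_1]$ and zero on $[s_1+1,\infty)$. We use the correction
\[
u_n=\kappa(\hat s)F(\hat s,\sqrt n\,\hat\xi)
\]
as defined in Lemma~\ref{lem:tube}. By that lemma, for any sequence $\theta_n\in K$, every limit point of $\Delta_n(\theta_n)/16$ is either zero or a value $\Gamma(s,x)$ with $s<s_1$. Hence \eqref{noworse} holds on $K$. On the arc $\{1\le s\le2,\ \xi=0\}$, $\Delta_n/16$ converges uniformly to $\Gamma(s,0)$. By \eqref{super}, this limit is negative and does not depend on $K$. Lemma~\ref{lem:diag} completes the proof.
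\end{proof}

\section{Admissibility of AIC}\label{sec:adm}
The next theorem puts no smoothness or invariance restriction on the competing estimators, and it does not use (G).

\begin{theorem}\label{th:adm}
Assume (A1) and (A2). Suppose that the model is closed under tempering and that \eqref{test} holds for every $\theta$. Then AIC is asymptotically admissible. More precisely, if $\lambda_n$ is asymptotically no worse than AIC, then for every $K$ and $\tau>0$,
\begin{equation}\label{rigid}
\sup_{\theta\in K}\int_{-\tau}^{\tau}\Big\{|\Delta_n(\varphi_t(\theta))|+\E_{\varphi_t(\theta)}[(\lambda_n-\AIC)^2]\Big\}\dd t\to0 .
\end{equation}
\end{theorem}
\begin{proof}
Condition \eqref{test} implies that $V$ has no zero. Write $\lambda_n=\AIC-4u_n$. By \eqref{noworse}, $w_n$ is a bounded function on any given compact set once $n$ is large, so Lemma~\ref{lem:risk} applies.

By a subsequence argument, it suffices to treat the integral in \eqref{rigid} at points $\theta_n\to\theta_0$. In flow coordinates based at $\theta_0$, we have $\theta_n=\Phi(s_n,\xi_n)$ with $(s_n,\xi_n)\to0$. We regard $f_n$, $w_n$ and $\Delta_n$ as functions of $(s,x)$ through $\theta=\Phi(s,\xi_n+x/\sqrt n)$. They are defined on any given compact subset of $\R\times\R^m$ for large $n$.

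\emph{Step 1: $w_n\to0$ in $L^1_{\rm loc}$.} By \eqref{noworse} and \eqref{risk2}, uniformly on compact sets,
\begin{equation}\label{prelimit}
w_n/2+\mathcal L_nf_n\le o(1),
\end{equation}
where
\[
\mathcal L_n=-\partial_s+\tr(J^{\xi\xi}\nabla_x^2)+2n^{-1/2}J^{s\xi}\nabla_x\partial_s+n^{-1}J^{ss}\partial_s^2 .
\]
The coefficients are the blocks of the inverse Fisher information at $(s,\xi_n+x/\sqrt n)$. For every $\phi\in C_c^\infty$, the formal adjoint satisfies
\[
\mathcal L_n^*\phi\to\partial_s\phi+\tr(a_{\theta_0}(s)\nabla_x^2\phi)\quad\text{uniformly}.
\]
For $\zeta\in C_c^\infty$ we also have $|\mathcal L_n^*\zeta^4|\le C\zeta^2$. Testing \eqref{prelimit} against $\zeta^4$ and using $f_n^2\le w_n$ gives
\[
\frac12\int w_n\zeta^4\le C\Big(\int w_n\zeta^4\Big)^{1/2}+o(1).
\]
Thus $f_n$ is bounded in $L^2_{\rm loc}$. By weak lower semicontinuity, every weak limit point $f$ satisfies
\[
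\partial_sf\ge\tr(a_{\theta_0}\nabla_x^2f)+f^2/2
\]
in the sense of distributions on $\R\times\R^m$. Lemma~\ref{lem:liou}, applied to $f/2$, shows that $f=0$. Hence $f_n\to0$ weakly. Testing \eqref{prelimit} again gives $\int w_n\phi\to0$ for every nonnegative $\phi\in C_c^\infty$.

\emph{Step 2: restriction to $x=0$.} Since $\E_\theta|\nabla\ell_n|\le C\sqrt n$, the laws of the sample at $(s,x)$ and $(s,0)$ differ by at most $C|x|$ in total variation, for $s$ in a compact interval $\mathcal I$ and $|x|\le1$. Let $\delta>0$ and $0<\epsilon\le1$. Averaging over $|x|\le\epsilon$, and using Chebyshev's inequality and Step 1, we get
\[
\limsup_n\int_{\mathcal I}\mathrm P_{s,0}(|u_n|>\delta)\dd s\le C\epsilon .
\]
As $\epsilon$ is arbitrary, the integral tends to zero. When $m=0$, this follows directly from Step 1.

\emph{Step 3: the risk along the curve.} Let $\zeta\in C_c^\infty(\R)$ take values in $[0,1]$, and put $T=2\zeta'+\zeta\,(Q-k+r_n)$. Integrating \eqref{risk1} by parts in $s$ gives
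\[
\frac1{16}\int\zeta^2\Delta_n(s,0)\dd s=\int\E_{s,0}[(\zeta u_n)^2+\zeta u_nT]\dd s .
\]
The variable in brackets is at least
\[
\tfrac12(\zeta u_n)^2-\delta|T|-\tfrac12T^2\,1\{|u_n|>\delta\}.
\]
The fourth moment of $Q$ is bounded and $\E[r_n^2]\to0$. By Step 2, the integrated expectation of the last term therefore tends to zero. Since $\delta$ is arbitrary,
\[
\frac1{16}\int\zeta^2\Delta_n(s,0)\dd s\ge\frac12\int\zeta^2w_n(s,0)\dd s-o(1).
\]
The positive part of $\Delta_n$ tends to zero uniformly on compact sets. It follows that $\int\zeta^2(|\Delta_n|+w_n)(s,0)\dd s\to0$, which proves \eqref{rigid}.
\end{proof}

Covering $K$ by finitely many flow charts, we see from \eqref{rigid} that $\int_K|\Delta_n|\dd\theta\to0$. So in the admissible case there is no gain on a set of positive Lebesgue measure either. Combining the three theorems gives the characterization.

\begin{corollary}\label{cor:main}
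Assume (A1) and (A2). If the model is closed under tempering, assume also (G) at every $\theta$. Then AIC is asymptotically admissible if and only if the model is closed under tempering and \eqref{test} holds for every $\theta$.
\end{corollary}

The conclusions extend to the usual refinements of AIC.

\begin{corollary}\label{cor:ic}
Let $\mathrm{IC}=\AIC+\varepsilon_n$, where $\E_\theta[\varepsilon_n^2]\to0$ and $\sqrt n\,\E_\theta[\varepsilon_nS]\to0$ locally uniformly. Then Theorems~\ref{th:open}, \ref{th:conv} and~\ref{th:adm} hold with $\mathrm{IC}$ in place of AIC.
\end{corollary}
\begin{proof}
If $v\equiv0$, then \eqref{risk1} shows that the two mean squared errors differ by $o(1)$ locally uniformly. Otherwise, add the correction $2\chi(\hat\theta)^4W$ to IC. The bound \eqref{first} changes by $4\E_\theta[\chi(\hat\theta)^4W\varepsilon_n]=o(\sqrt n)\{\chi(\theta)^4+n^{-2}\}$, which does not affect the conclusion.
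\end{proof}

This covers every deterministic correction of size $o(1)$, such as that in AICc. Under correct specification, it also covers the criterion of Takeuchi (1976) with its penalty truncated at $\pm n$. To see this, let $c_\theta=2\tr(J^{-1}\nabla^2p_\theta)/p_\theta$, which has mean zero under every $\theta$. Let $\tilde c_\theta$ be its residual after projection on the scores. Taylor expansion gives $\varepsilon_n=n^{-1}\sum_i\tilde c_\theta(Y_i)+O_*(n^{-1})$, and both hypotheses follow.

\section{Examples}\label{sec:ex}
In this section $\nu$ is Lebesgue or counting measure. The asymptotic statements refer to any estimator satisfying (A2).

\subsection{Gaussian models}
Let $p_\theta$ be the density of $\mathrm N_q(\mu(\theta),\Sigma(\theta))$, where $\mu$ and $\Sigma$ are smooth. The Fisher information is $J=J^\mu+J^\Sigma$, with
\[
J^\mu_{ij}=\partial_i\mu^\top\Sigma^{-1}\partial_j\mu,\qquad J^\Sigma_{ij}=\tfrac12\tr(\Sigma^{-1}\partial_i\Sigma\,\Sigma^{-1}\partial_j\Sigma).
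\]
Condition (A1) holds when $J$ is positive definite. Tempering sends $(\mu,\Sigma)$ to $(\mu,\Sigma/\beta)$, so closure means that the model has a free scale.

\begin{corollary}\label{cor:gauss}
In a Gaussian model satisfying (A1) and (A2), AIC is asymptotically admissible if and only if the model has a free scale, $J^\Sigma(\theta)$ is nonsingular for every $\theta$, and $k\le3$.
\end{corollary}
\begin{proof}
By Theorem~\ref{th:open} we may assume a free scale. Then $J_\beta=\beta J^\mu+J^\Sigma$ and $V^\top J^\Sigma V=q/2$, so $m=k-1$. Simultaneous diagonalization gives vectors $z_j$ and numbers $g_j\in[0,1]$ such that
\[
J_\beta^{-1}=\sum_j\frac{z_jz_j^\top}{\beta g_j+1-g_j},
\]
where $g_j=1$ exactly when $J^\Sigma z_j=0$. Thus $\det A_\theta(s)$ is a polynomial in $e^s$ and the functions $\log\{g_j+(1-g_j)e^s\}$. Its logarithmic derivative is a logarithmico-exponential function, and is therefore eventually monotone (Hardy, 1910). The limit is finite because $\det A_\theta(s)=O(e^{ms})$. Hence (G) holds.

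If $J^\Sigma(\theta)$ is nonsingular, then $a_\theta(s)$ has a positive definite limit and $\det A_\theta(s)\sim cs^{k-1}$. In this case \eqref{test} holds exactly when $k\le3$. Otherwise $J^\Sigma z_j=0$ for some $j$. This $z_j$ is not parallel to $V$, so $B_\theta^\top z_j\ne0$. Then $\det A_\theta(s)\ge ce^s$ for $s\ge1$, and \eqref{test} fails.
\end{proof}

For instance, let each $Y_i$ be a stretch of length $q>r$ from a stationary zero-mean Gaussian autoregression of order $r$ with unknown innovation variance. Then $k=r+1$, and $J^\Sigma$ is nonsingular by the Yule--Walker equations. AIC is asymptotically admissible for $r\le2$ and inadmissible for $r\ge3$.

\subsection{Discrete and log-normal models}

\begin{corollary}
On a finite sample space, under (A1) and (A2), AIC is asymptotically admissible if and only if $k=1$, the model is closed under tempering, and the model does not contain the uniform distribution.
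\end{corollary}
\begin{proof}
We may assume closure. As $\beta\to0$, the matrix $\beta^{-2}J_\beta(\theta)$ tends to the covariance of $\nabla l_\theta$ under the uniform distribution, which is positive definite. So $e^{-2s}a_\theta(s)$ has a positive definite limit. Hence (G) holds, and \eqref{test} holds exactly when $m=0$. This means that $k=1$ and $V(\theta)\neq0$. Finally, $V(\theta)=0$ exactly when $p_\theta$ is uniform.
\end{proof}

In contrast, a large number of parameters does not by itself cause inadmissibility.

\begin{corollary}
Let $p_\theta(y)\propto\exp\{-\sum_{j=1}^k\theta_j(\log y_j)^2\}$ for $y,\theta\in(0,\infty)^k$, so that the coordinates are independent and log-normal with mode one. Under (A2), AIC is asymptotically admissible for every $k$.
\end{corollary}
\begin{proof}
This is a regular exponential family, so (A1) holds. Its cumulant function is $\sum_j\{1/(4\theta_j)+\frac12\log(\pi/\theta_j)\}$, and $\theta_\beta=\beta\theta$. Thus $J_\beta(\theta)$ is diagonal with entries $1/(2\beta\theta_j^3)+1/(2\theta_j^2)$. It follows that $a_\theta(s)=O(e^{-s})$. Hence $A_\theta$ is bounded on $[0,\infty)$, and Theorem~\ref{th:adm} applies.
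\end{proof}

\subsection{The threshold at a fixed sample size}
Let $Y_i\sim\mathrm N_q(0,\sum_{j=1}^k\sigma_j^2P_j)$. Here the $P_j$ are known orthogonal projections summing to $I_q$, and the $\sigma_j^2>0$ are unrestricted. Put $n_j=n\operatorname{rank}P_j$ and $\hat\sigma_j^2=\sum_i|P_jY_i|^2/n_j$. The exactly unbiased criterion is
\[
\AICc=nq\log(2\pi)+\sum_jn_j\Big(\log\hat\sigma_j^2+\frac{n_j}{n_j-2}\Big).
\]
Its mean squared error is finite exactly when every $n_j>4$. In the next theorem, admissibility has its ordinary meaning: $n$ is fixed, and risks are compared on the whole parameter space.

\begin{theorem}\label{th:exact}
In this model, suppose that $n_j>4$ for every $j$. Then AICc is an admissible estimator of $d$ if and only if $k\le3$.
\end{theorem}
\begin{proof}
In this proof $D=d-\AICc=\sum_jn_j\{\sigma_j^2/\hat\sigma_j^2-n_j/(n_j-2)\}$. The statistic $X=(\log\hat\sigma_j^2)_j$ is sufficient, and $d$ depends on the data only through $X$. By Jensen's inequality it is enough to consider estimators $\AICc-2u(X)$. Write $X=\omega+\varepsilon$, where $\omega=\E[X]$ ranges over $\R^k$. The law of $(\varepsilon,D)$ does not depend on $\omega$, and $\varepsilon$ has moments of all orders. The risk difference $\Delta$ is given by
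\begin{equation}\label{exrisk}
\Delta(\omega)/4=\E[u(\omega+\varepsilon)^2]+\E[D\,u(\omega+\varepsilon)].
\end{equation}

Weighting a $\chi^2$ density by the reciprocal of its argument lowers the degrees of freedom by two. The recursions for the digamma and trigamma functions, together with independence, therefore give
\[
\E[D\varepsilon_j]=-\frac{2n_j^2}{(n_j-2)^2},\qquad\E[D\varepsilon_i\varepsilon_j]=\frac{8n_j^2}{(n_j-2)^3}\,\delta_{ij}.
\]
With $m=k-1$, we can thus choose linear coordinates $z=(s,x)\in\R\times\R^m$ in which
\[
\E[D\varepsilon_s]=-1,\qquad\E[D\varepsilon_x]=0,\qquad\E[D\varepsilon_x\varepsilon_x^\top]=2I_m .
\]
Put $\langle z\rangle=(1+s^2+|x|^4)^{1/4}$, and $z_R=(s/R^2,x/R)$ for $R\ge1$. Taylor remainders are controlled by the inequality $\langle z+z'\rangle^{\pm1}\le C(1+|z'|)\langle z\rangle^{\pm1}$.

\emph{The case $m\le2$.} Suppose that $\Delta\le0$ everywhere. Then $\E[u(\omega+\varepsilon)^2]\le\E[D^2]$. Let $\phi_R(z)=\langle z_R\rangle^{-m-3}$, whose integral is $CR^{m+2}$, and let $b_R(z)=\E[D\phi_R(z-\varepsilon)]$. We have $\E[\phi_R(z-\varepsilon)]\ge c\phi_R(z)$. Since $\E[D]=0$ and $\E[D\varepsilon_x]=0$, Taylor's theorem gives $|b_R|\le CR^{-2}\phi_R$. Integrating \eqref{exrisk} against $\phi_R$, we obtain
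\[
c\int u^2\phi_R\le-\int ub_R\le CR^{(m-2)/2}\Big(\int u^2\phi_R\Big)^{1/2},
\]
and all these integrals are finite. As $R\to\infty$ we have $\phi_R\uparrow1$, so $u\in L^2$. The functions $b_R$ are bounded in $L^2$ and tend to zero uniformly. Hence they tend to zero weakly in $L^2$, and the first inequality gives $u=0$ almost everywhere.

\emph{The case $m\ge3$.} Let $\kappa$ be smooth and nondecreasing, with $\kappa=0$ on $(-\infty,-3/2]$, $\kappa=1$ on $[2,\infty)$, and $\kappa'>0$ on $[-1,1]$. Define
\[
\Psi(z)=\kappa(s)(s+2)^{-m/2}\exp\Big\{-\frac{|x|^2}{4(s+2)}\Big\},\qquad U(z)=\int_1^\infty\tau^{-2}\Psi(z_{\sqrt\tau})\dd\tau,
\]
where $\Psi=0$ for $s\le-3/2$. The function $\Psi$ is $\kappa$ times a heat kernel. Hence $\partial_s\Psi-\tr\nabla_x^2\Psi$ is nonnegative, and it is at least $c$ when $|s|,|x|\le1$. Therefore
\[
\partial_sU-\tr\nabla_x^2U\ge c\int_{\langle z\rangle^2}^\infty\tau^{-3}\dd\tau=\frac c2\langle z\rangle^{-4}.
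\]
For $r=2i+j$ we have $|\partial_s^i\nabla_x^j\Psi|\le C\langle z\rangle^{-m-r}$. Also, $\langle z_{\sqrt\tau}\rangle^2\ge\max(1,\langle z\rangle^2/\tau)$ for $\tau\ge1$. Since $m\ge3$, it follows that
\[
|\partial_s^i\nabla_x^jU|\le C\langle z\rangle^{-m-r}\int_1^{\langle z\rangle^2}\tau^{m/2-2}\dd\tau+C\int_{\langle z\rangle^2}^\infty\tau^{-2-r/2}\dd\tau\le C\langle z\rangle^{-2-r}.
\]

Take $u(z)=\eta R^{-2}U(z_R)$ with $\eta>0$. Expanding to first order in $s$ and second order in $x$ gives
\[
\E[D\,U(\omega_R+\varepsilon_R)]=R^{-2}(-\partial_sU+\tr\nabla_x^2U)(\omega_R)+O(R^{-3}\langle\omega_R\rangle^{-5}),
\]
uniformly in $\omega$. By \eqref{exrisk},
\[
\Delta(\omega)/4\le\eta R^{-4}\langle\omega_R\rangle^{-4}(C\eta-c+C/R).
\]
This is negative for every $\omega$ when $\eta$ is small and $R$ is large.
\end{proof}

\section{Conclusion}\label{sec:concl}
For correctly specified regular i.i.d.\ models, we have reduced the asymptotic admissibility of AIC to closure under tempering and the integral test \eqref{test}. The growth condition (G) is needed only for the necessity of the test, and we do not know the exact criterion without it.

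The results concern estimation of the discrepancy of one fitted model, and they make no claim about the selection rule obtained by minimizing an improved criterion. Like $d$ itself, the characterization depends on the reference measure $\nu$. The theorems allow $\nu$ to be a probability measure, in which case they describe the AIC difference between the model and that fixed distribution. Comparisons between two fitted models, misspecified models and singular models are natural next problems.

\appendix

\section{Likelihood expansions}

\begin{lemma}\label{lem:exp}
Let $S_2=n^{-1/2}\{\nabla^2\ell_n(\theta)+nJ\}$. Under (A1) and (A2),
\begin{align*}
\sqrt n(\hat\theta-\theta)&=Z+n^{-1/2}\Pi+O_*(n^{-1}),\\
\ell_n(\hat\theta)-\ell_n(\theta)&=Q/2+O_*(n^{-1/2}),\\
D&=2\{\ell_n(\theta)+nH(\theta)\}+2(Q-k)+O_*(n^{-1/2}),
\end{align*}
where $\Pi$ is a quadratic polynomial in $(S,S_2)$ with coefficients continuous in $\theta$. An expansion of the first form holds in every smooth chart.
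\end{lemma}
\begin{proof}
Fix $K$ and a small $\delta>0$. By (A1) and Rosenthal's inequality, $S$, $S_2$ and the analogous normalized sum of third derivatives have bounded moments of all orders. Apply the same inequality to the envelope of the third derivatives, and use (A2). Then, outside an event of probability $O(n^{-r})$ for every $r$, we have $|\hat\theta-\theta|\le\delta$, $\nabla\ell_n(\hat\theta)=0$, and $-\nabla^2\ell_n/n\succeq cI_k$ on the $\delta$-ball around $\theta$.

Consequently $t=\sqrt n(\hat\theta-\theta)$ satisfies $|t|\le|S|/c$ there, and Taylor's theorem gives
\[
0=S-Jt+n^{-1/2}\{S_2t+\tfrac12\E_\theta[\nabla^3l_\theta](t,t)\}+O_*(n^{-1}).
\]
Thus $t=Z+O_*(n^{-1/2})$, and substituting this in the braces proves the first formula. A change of chart only adds a quadratic function of $Z$ to $\Pi$. Further Taylor expansions give
\begin{align*}
\ell_n(\hat\theta)-\ell_n(\theta)&=S^\top t-t^\top Jt/2+O_*(n^{-1/2}),\\
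d-2nH(\theta)&=t^\top Jt+O_*(n^{-1/2}).
\end{align*}
The other two formulas follow.
\end{proof}

For the next lemma, let the model be closed under tempering. Use flow coordinates based at a point $\theta_0$ with $V(\theta_0)\ne0$, and write $a=a_{\theta_0}$. Let $F(s,z)$ be smooth and vanish for $s$ outside a compact interval $\mathcal I$. Assume that $F$ and all its derivatives decay faster than any power of $|z|$. Fix a chart containing $\mathcal I\times\{|\xi|\le\delta\}$. Put $u_n=F(\hat s,\sqrt n\,\hat\xi)$ if $\hat\theta=\Phi(\hat s,\hat\xi)$ lies in this set, and $u_n=0$ otherwise. Define $f(s,x)=\E[F(s,x+N_s)]$ with $N_s\sim\mathrm N(0,a(s))$, and define $\Gamma$ by \eqref{Gamma}.

\begin{lemma}\label{lem:tube}
Let $\lambda_n=\AIC-4u_n$ and $\theta_n\to\theta_*\in\Theta$. If $\theta_*\notin\Phi(\mathcal I\times\{0\})$, then $\Delta_n(\theta_n)\to0$. Otherwise write $\theta_n=\Phi(s_n,x_n/\sqrt n)$, where $s_n\to s$. Then $\Delta_n(\theta_n)\to16\,\Gamma(s,x)$ if $x_n\to x$, and $\Delta_n(\theta_n)\to0$ if $|x_n|\to\infty$. The same holds along subsequences.
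\end{lemma}
\begin{proof}
In the first case, (A2) and the decay of $F$ give $w_n(\theta_n)=O(n^{-r})$ for every $r$. The claim follows from \eqref{risk1}.

In the other cases we work in the chart. At the parameter $(s,x/\sqrt n)$, Lemma~\ref{lem:exp} gives
\[
u_n=F(s,x+Z_\xi)+n^{-1/2}T+O_*(n^{-1}),\qquad T=(Z_s\,\partial_sF+\Pi_\xi^\top\nabla_zF)(s,x+Z_\xi).
\]
Suppose that $(s_n,x_n)\to(s,x)$. The central limit theorem, uniform integrability and Gaussian integration by parts show that
\[
f_n\to f(s,x),\qquad w_n\to\E[F(s,x+N_s)^2],\qquad\E[u_n(Q-k)]\to\tr(a\nabla_x^2f).
\]
If instead $|x_n|\to\infty$, all three limits are zero.

It remains to treat
\[
\partial_sf_n=\sqrt n\,\E[F(s,x+Z_\xi)S_s]+\E[TS_s]+O(n^{-1/2}).
\]
Write $Z_\xi=n^{-1/2}\sum_i\zeta(Y_i)$ with $\zeta=(J^{-1}\nabla l_\theta)_\xi$, and let $Z'$ be this normalized sum without its first term. We have $\E[\partial_sl_\theta]=0$ and $\E[\zeta\,\partial_sl_\theta]=0$. Symmetry and a Taylor expansion in $\zeta(Y_1)$ give
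\begin{align*}
\sqrt n\,\E[F(s,x+Z_\xi)S_s]&=n\,\E\big[\partial_sl_\theta(Y_1)\,F(s,x+Z'+n^{-1/2}\zeta(Y_1))\big]\\
&=\tfrac12\tr\big(\E[\zeta\zeta^\top\partial_sl_\theta]\;\E[\nabla_z^2F(s,x+Z')]\big)+O(n^{-1/2}).
\end{align*}
Hence $\partial_sf_n\to0$ if $|x_n|\to\infty$. By the central limit theorem for $(S,S_2)$, the function $\partial_sf_n$ also converges locally uniformly in $(s,x)$ to a continuous limit. Since $f_n\to f$, that limit is $\partial_sf$. Now apply \eqref{risk1} with $V=-\partial_s$.
\end{proof}

\section{A Liouville-type lemma}
We use the test function method (see Mitidieri and Pohozaev, 2001), with a test function adapted to the time-dependent coefficients.

\begin{lemma}\label{lem:liou}
Let $m\ge0$, let $a(s)$ be a smooth family of positive definite $m\times m$ matrices indexed by $s\in\R$, and put $A(s)=\int_0^sa$. Suppose that $\int_1^\infty(\det A)^{-1/2}\dd s=\infty$. If $f\in L^2_{\rm loc}(\R\times\R^m)$ satisfies
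\[
\partial_sf\ge\tr(a\nabla_x^2f)+f^2
\]
in the sense of distributions, then $f=0$ almost everywhere.
\end{lemma}
\begin{proof}
Put $\mathcal L^*=\partial_s+\tr(a\nabla_x^2)$. The hypothesis says that
\begin{equation}\label{weak}
\int(f^2\phi+f\mathcal L^*\phi)\le0
\end{equation}
for nonnegative $\phi\in C_c^\infty$. Taking $\phi=\zeta^4$ and using $|\mathcal L^*\zeta^4|\le C\zeta^2$, we get a bound on $\int f^2\zeta^4$ that is unchanged when $\zeta$ is translated in $x$. By truncation, \eqref{weak} therefore extends to smooth $\phi\ge0$ that have compact support in $s$ and, together with their derivatives, Gaussian decay in $x$. Let $\mathrm n(x;\Sigma)$ be the density of $\mathrm N(0,\Sigma)$.

\emph{Step 1: $f\ge0$.} Fix $s_1$, $x_1$ and $\epsilon>0$. For $s<s_1$, the kernel
\[
G(s,x)=\mathrm n(x-x_1;\,\epsilon I_m+2A(s_1)-2A(s))
\]
satisfies $\mathcal L^*G=0$. By \eqref{weak} and Jensen's inequality, $y(s)=\int fG\dd x$ satisfies $y'\ge y^2$ in distributions on $(-\infty,s_1)$. In particular, $y$ has a nondecreasing version.

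Suppose that $y(s_0)<0$ at a continuity point $s_0$. For $s<s_0$, put $z(s)=-y(s_0)+\int_s^{s_0}y^2$. Then $0<z\le-y$ almost everywhere, so $(1/z)'\ge1$. This makes $1/z$ negative for sufficiently negative $s$, which is impossible. Hence $y\ge0$.

For almost every $s$, this holds simultaneously for all rational $s_1>s$, $x_1$ and $\epsilon>0$. It extends to all $x_1$ by continuity. Letting $s_1\downarrow s$ and then $\epsilon\downarrow0$ gives $f\ge0$.

\emph{Step 2: $f=0$.} Let $C(s)=I_m+2A(s)$, and let $\kappa\in C_c^\infty(\R)$ take values in $[0,1]$. For $s\ge0$ put
\[
g(s,x)=\kappa(s)\,\mathrm n(x;C(s)),\qquad\psi(s,x)=\int_s^\infty\kappa(r)\,\mathrm n(x;2C(r)-C(s))\dd r .
\]
Then $\mathcal L^*\psi=-g$, and so
\[
\mathcal L^*\psi^2=-2\psi g+2\nabla_x\psi^\top a\nabla_x\psi\ge-2\psi g .
\]
Let $\eta(s)$ be smooth, with $\eta=0$ for $s\le0$, $\eta'>0$ on $(0,1)$, and $\eta=1$ for $s\ge1$. Put $\Lambda=\int_0^\infty\kappa(r)\{\det C(r)\}^{-1/2}\dd r$. Applying \eqref{weak} to $\eta\psi^2$ and using $f\ge0$, we obtain
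\[
\int f\eta'\psi^2\le\int\eta\,(2f\psi g-f^2\psi^2)\le\int\eta g^2\le(4\pi)^{-m/2}\Lambda .
\]
For $0\le s\le r$ we have $I_m\preceq2C(r)-C(s)\preceq2C(r)$. Thus
\[
\psi(s,x)\ge(4\pi)^{-m/2}(\Lambda-1)e^{-|x|^2/2}\qquad(0\le s\le1).
\]
When $\Lambda>1$, it follows that
\[
\int f\eta'e^{-|x|^2}\le\frac{(4\pi)^{m/2}\Lambda}{(\Lambda-1)^2}.
\]
For $s\ge1$, the matrix $C(s)$ is bounded by a constant multiple of $A(s)$. So $\Lambda\to\infty$ as $\kappa\uparrow1$, and $f=0$ almost everywhere on $(0,1)\times\R^m$.

The argument applies with any time origin $s_0$, because $I_m+2A(s)-2A(s_0)$ is again bounded by a constant multiple of $A(s)$ for large $s$. Hence $f=0$ almost everywhere.
\end{proof}

\end{document}
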